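# A Sharp Limit on the Advantage of Poisson Importance Sampling for Pairwise Interaction Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The possible gain of importance sampling with Poisson proposals over birth-death Markov chain Monte Carlo is studied for repulsive pairwise interaction point processes on a torus. Let $m$ be the expected number of points, and let $N$ be the infimum, over all Poisson proposals, of the second moment of the normalized importance weight. We prove that the birth-death process has spectral gap at least $\frac12-C(m^{-1}\log N)^{1/8}$. The constant $C$ depends only on the dimension and a bound on the interaction strength, and for Strauss processes only on the dimension. Consequently, the adaptive estimator of Kang and Kim either has exponentially large relative variance or gains at most a constant factor over Metropolis-Hastings. The constant $\frac12$ is optimal, no lower moment can replace the second, and the result fails for general locally stable processes. The gain over dominated coupling from the past can be exponential.

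## 1 Introduction

Expectations under a pairwise interaction point process are usually estimated by simulation. The standard methods are the birth-death Metropolis-Hastings (MH) algorithm of Geyer and Møller (1994) and the dominated coupling from the past (CFTP) of Kendall and Møller (2000). Kang and Kim (2024) proposed importance sampling from a homogeneous Poisson process with an adaptively chosen intensity. For the intensity of a Strauss process, they measured speed-ups of up to 58 over MH and 410 over CFTP, although their method lost in the most strongly interacting case. This raises the question of whether there are processes for which Poisson importance sampling stays cheap while MH becomes slow.

In this paper, we show that there are none among the stationary repulsive pairwise processes of bounded interaction strength. The second moment $N$ of the weights, optimized over all Poisson proposals, satisfies
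$$\log N\ \ge\ c\,m\left(\tfrac12-\operatorname{gap}\right)_+^8,$$
where $m$ is the expected number of points and gap is the spectral gap of the birth-death process. A Poisson process has gap 1. So importance sampling is exponentially costly as soon as the interaction slows the dynamics by a fixed factor greater than two. For Strauss processes, the bound is uniform in all the parameters. We deduce a bound on the time-variance ratio used by Kang and Kim, and we construct examples showing that the factor two and the order of the moment are both sharp.

Known gap bounds for such processes assume that the activity is below a threshold. Kondratiev and Lytvynov (2005) and Boudou *et al.* (2006) obtained one from a Bochner-type identity. Kondratiev *et al.* (2013) refined it to a Fourier condition, whose consequences were developed by Göbel *et al.* (2026). Kuchukova *et al.* (2026) reached the connective-constant threshold by spectral independence. Our bound has no activity threshold, and it applies far beyond the Fourier condition (Section 6.1). Its proof combines the Bochner identity with a Lyapunov function, used in the manner of Bakry *et al.* (2008). The closest results in spirit are the free-energy criteria for mean-field Langevin systems of Monmarché (2024) and Bauerschmidt *et al.* (2025).

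The cost of importance sampling was related to the second moment of the weights by Agapiou *et al.* (2017), and to relative entropy by Chatterjee and Diaconis (2018). Liu (1996) and Franks and Vihola (2020) compared importance sampling with Markov chains built from the same proposal, using bounds on the weights. We know of no earlier result that derives a volume-independent gap for a local chain from a moment of the weights. For general targets, even bounded weights do not give one (Section 6.3).

Section 2 describes the two methods. In Section 3, we derive structural consequences of a small second moment. We prove the gap bound and compare time-variances in Section 4. Section 5 treats windows with a free boundary, Section 6 contains the examples, and Section 7 concludes.

## 2 Monte Carlo methods for pairwise interaction point processes

Let $S=(\mathbb R/L\mathbb Z)^d$, and let $|\xi|$ be the sup-norm distance from $\xi$ to the origin $o$. Let $\nu:S\to[0,1]$ be measurable and even, with $\nu(\xi)=1$ for $|\xi|>r$, where $0<2r\le L$. We denote by $\pi$ the law whose density with respect to the unit-rate Poisson process is proportional to
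$$\beta^{n(x)}\prod_{\{\xi,\eta\}\subseteq x}\nu(\xi-\eta).$$
Here $n(x)$ is the number of points of $x$. The Strauss process has $\nu=\gamma\in[0,1]$ on the Euclidean ball $B(o,r)$ and $\nu=1$ elsewhere.

Put $J=1-\nu$ and $\Delta=\beta(2r)^d$. We say that the interaction strength is at most $b$, where $b\ge1$, if
$$\sup J\le b/\Delta. \tag{1}$$
This implies $\beta\int J\le b$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $b$ and $d$ and may change from line to line.

By dilating $S$, **we take $\beta=1$ until Section 6.** The Papangelou conditional intensity is then $\lambda_\xi(x)=\prod_{\eta\in x}\nu(\xi-\eta)\le1$. We write $E$ for expectation under $\pi$. The Georgii-Nguyen-Zessin (GNZ) formula (Møller and Waagepetersen 2003) states that
$$E\sum_{\xi\in X}G_\xi(X\setminus\xi)=E\int\lambda_\xi(X)G_\xi(X)\,d\xi .$$
Let $m=En(X)$ and $\bar\lambda=m/|S|$. Since $\lambda_\xi(x)\ge1-\sum_{\eta\in x}J(\xi-\eta)$, the GNZ formula gives
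$$\Big(1+\int J\Big)^{-1}\le\bar\lambda\le1. \tag{2}$$

The reduced Palm law $\pi^o$ has density $\lambda_o/\bar\lambda$ with respect to $\pi$, and conditional intensity $\nu(\xi)\lambda_\xi$. Its expectation is written $E^o$. A process whose conditional intensity is at most $z$ is stochastically dominated by the Poisson process of intensity $z$ (Georgii and Küneth 1997).

### 2.1 Birth-death samplers

Write $\nabla_\xi g(x)=g(x\cup\xi)-g(x)$. The birth-death process has generator and Dirichlet form
$$\mathcal Lg(x)=\int\lambda_\xi\nabla_\xi g\,d\xi+\sum_{\eta\in x}\big(g(x\setminus\eta)-g(x)\big),\qquad \mathcal E(g)=E\int\lambda_\xi(\nabla_\xi g)^2d\xi .$$
Its spectral gap is $\operatorname{gap}=\inf_g\mathcal E(g)/\operatorname{Var}(g)$.

For a bounded real function $G_\xi(x)$, let
$$\delta G=\sum_{\xi\in X}G_\xi(X\setminus\xi)-\int\lambda_\xi G_\xi\,d\xi .$$
The GNZ formula gives $E[g\,\delta G]=E\int\lambda_\xi G_\xi\nabla_\xi g\,d\xi$, and in particular $E\,\delta G=0$. Expanding the square and applying the formula again gives the Bochner-type identity
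$$E(\delta G)^2=E\int\lambda_\xi G_\xi^2\,d\xi+E\iint\lambda_\xi\lambda_\eta\Big[J(\xi-\eta)G_\xi G_\eta+\nu(\xi-\eta)\nabla_\eta G_\xi\nabla_\xi G_\eta\Big]d\xi\,d\eta. \tag{3}$$

If $G_\xi=\nabla_\xi g$, then $\delta G=-\mathcal Lg$ and $\nabla_\eta G_\xi=\nabla_\xi G_\eta$. The bounded functions lie in the domain of $\mathcal L$, are dense, and are preserved by the semigroup, so they form a core. The kernel of $\mathcal L$ consists of the constants. By the spectral theorem, $\operatorname{gap}\ge\kappa$ whenever $E(\mathcal Lg)^2\ge\kappa\,\mathcal E(g)$ for all bounded $g$. In particular, Eq (3) gives the known bound
$$\operatorname{gap}\ge1-\int J. \tag{4}$$
The case $J=0$ is the Poincaré inequality for Poisson processes.

The MH algorithm proposes a uniform birth or a uniform death, each with probability $\frac12$. Its Dirichlet form is
$$\mathcal E_{\rm MH}(g)=\frac12E\int\min\Big\{\frac1{|S|},\frac{\lambda_\xi}{n(X)+1}\Big\}(\nabla_\xi g)^2d\xi .$$
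We denote by $\sigma^2_{\rm MH}$ the asymptotic variance of the average of a statistic $K$ along this chain. It is at most $2\operatorname{Var}(K)$ divided by the spectral gap of the chain.

### 2.2 Importance sampling with Poisson proposals

Let $P_\rho$ be the Poisson law with a positive integrable intensity function $\rho$. We put
$$w_\rho=\frac{d\pi}{dP_\rho},\qquad N(\rho)=E_{P_\rho}w_\rho^2,\qquad N=\inf_\rho N(\rho).$$
The self-normalized importance sampling estimator of $EK$ has asymptotic variance
$$\sigma^2_{\rm IS}=E_{P_\rho}\big[w_\rho^2(K-EK)^2\big].$$
By Kang and Kim (2024, Corollary 1), this is also the asymptotic variance of their adaptive estimator. In that case $\rho$ is the limit of the adaptive intensities, which is a truncated version of $\rho'=E[n(X)|K|]/(|S|\,E|K|)$.

Let $D(Q\|P)$ denote relative entropy, and let $I(s|t)=s\log(s/t)-s+t$. Then $D(P_\mu\|P_\rho)=H(\mu|\rho):=\int I(\mu|\rho)$. We have the elementary inequalities
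$$(\sqrt s-\sqrt t)^2\le I(s|t)\le(s-t)^2/t,\qquad sg\le I(s|t)+t(e^g-1). \tag{5}$$
We also use
$$E_QY\le D(Q\|P)+\log E_Pe^Y, \tag{6}$$
$$|E_QY-E_PY|^2\le2D(Q\|P)\big(E_Q|Y|^2+E_P|Y|^2\big). \tag{7}$$
The first is the entropy inequality. The second follows from the Cauchy-Schwarz inequality and $\int(\sqrt{dQ}-\sqrt{dP})^2\le D(Q\|P)$.

Finally, let $D_0=D(\pi\|P_{\bar\lambda})$. Since $\pi$ has constant intensity, Jensen's inequality gives
$$D_0+H(\bar\lambda|\rho)=D(\pi\|P_\rho)\le\log N(\rho). \tag{8}$$

## 3 Consequences of a small second moment

By Eq (4), only the case $\int J\ge\frac12$ needs attention. We first show that in this case a small second moment forces many points to lie within one interaction range.

**Theorem 1.** *If $\int J\ge\frac12$, then $D_0\ge c|S|/\Delta$.*

*Proof.* Write $P=P_{\bar\lambda}$. Let $A$ be a cube of side $2r$, and let $B$ be the concentric cube of side $\min(4r,L)$. The torus contains at least $c|S|/\Delta$ disjoint translates of $B$. Relative entropy is superadditive with respect to a product measure. It therefore suffices to show that $D_B\ge c$, where $D_B$ is the relative entropy between the laws of $X\cap B$ under $\pi$ and $P$.

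We have $\Delta\ge\int J\ge\frac12$. Let $s=(2b\sqrt\Delta)^{-1}$ and $G_\xi(x)=\mathbf 1_A(\xi)e^{is\,n(x\cap B)}$. Then
$$Y:=\delta G=e^{is\,n(X\cap B)}\,T,\qquad T=e^{-is}n(X\cap A)-\int_A\lambda_\xi\,d\xi,$$
and $Y$ depends only on $X\cap B$. We have $EY=0$. Applying Eq (3) to the real and imaginary parts gives $E|Y|^2\le C(\Delta+s^2\Delta^2)\le C\Delta$.

Let $a=\bar\lambda\int J$, which lies in $[\frac13,b]$ by Eq (2). The Poisson generating functional gives
$$E_PY=z\Delta\big(\bar\lambda-\exp(-ae^{is})\big),\qquad z=\exp\big(\bar\lambda|B|(e^{is}-1)\big).$$
Here $|z|\ge e^{-|B|s^2/2}\ge c$. The imaginary part of $\exp(-ae^{is})$ has modulus $e^{-a\cos s}\sin(a\sin s)\ge cs$. Hence $|E_PY|\ge c\sqrt\Delta$.

Next, $E_PT=\Delta(e^{-is}\bar\lambda-e^{-a})$ differs from $E_PY/z$ by at most $C\sqrt\Delta$. Since $|\nabla_\eta T|\le(1+b)\mathbf 1_B(\eta)$, the Poisson Poincaré inequality gives $\operatorname{Var}_PT\le C\Delta$. As $|Y|=|T|$, we obtain
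$$E|Y|^2+E_P|Y|^2\le C|E_PY|^2 .$$
Eq (7) now gives $D_B\ge c$. ∎

Let $\Phi=-\log\nu$. The next result reverses the arguments of the relative entropy. Its proof adapts the lower-tail argument of Janson (1990).

**Theorem 2.** *Suppose that $\Phi$ is bounded, and let $a=\bar\lambda\int\Phi$. Then*
$$D(P_{\bar\lambda}\|\pi)\le\sqrt{D_0\,am\,(\sup\Phi+2a)}.$$

*Proof.* Write $P=P_{\bar\lambda}$, $U(x)=\sum_{\{\xi,\eta\}\subseteq x}\Phi(\xi-\eta)$ and $a'=\sup\Phi+2a$. Then $E_PU=am/2$. The function $\log(d\pi/dP)+U$ is affine in $n(x)$, and $n(X)$ has the same mean under both laws. Thus
$$D(P\|\pi)+D_0=E_PU-EU.$$

For $t\ge0$, let $P^t\propto e^{-tU}P$. This law has intensity at most $\bar\lambda$. The GNZ formula, applied twice, and Jensen's inequality give
$$E_{P^t}U=\frac{\bar\lambda^2}2\iint\Phi(\xi-\eta)e^{-t\Phi(\xi-\eta)}\,E_{P^t}e^{-t\sum_{\zeta\in X}(\Phi(\xi-\zeta)+\Phi(\eta-\zeta))}d\xi\,d\eta\ \ge\ \frac{am}2(1-ta').$$
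Integration in $t$ yields $\log E_Pe^{-tU}\le-tE_PU+ama't^2/4$. By Eq (6), $E_PU-EU\le D_0/t+ama't/4$. Optimizing over $t$ completes the proof. ∎

For bounded $\Phi$ and a bounded intensity function $\mu$, direct computation gives
$$D(P_\mu\|\pi)=H(\mu|1)+\tfrac12\langle\mu,\Phi*\mu\rangle+\text{const}, \tag{9}$$
where $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(S)$. Let $\rho_0\in(0,1]$ solve $\log\rho_0=-\rho_0\int\Phi$. With $v=\mu-\rho_0$, Eq (9) becomes
$$D(P_\mu\|\pi)=D(P_{\rho_0}\|\pi)+H(\mu|\rho_0)+\tfrac12\langle v,\Phi*v\rangle. \tag{10}$$

In Theorems 3 and 4 we assume that
$$\int J\ge\tfrac12\quad\text{and}\quad\log N(\rho)\le\theta^4|S|\ \text{ for some }\rho,\qquad 0<\theta\le\theta_0, \tag{11}$$
where $\theta_0=\theta_0(b,d)$ is sufficiently small. Theorem 1 and Eq (8) then give $\Delta^{-1}\le C\theta^4$, so $J\le\frac12$. It follows that
$$\Delta^{-1}\le C\theta^4,\qquad J\le\Phi\le J+J^2\le\frac{2b}\Delta,\qquad\frac12\le\int\Phi\le2b,\qquad\rho_0\ge e^{-2b}. \tag{12}$$

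The second moment controls the functional in Eq (10) with its quadratic term doubled. We write $\hat J(j)=\int J(\xi)\cos(2\pi j\cdot\xi/L)\,d\xi$ for $j\in\mathbb Z^d$, and define $\hat\Phi$ in the same way.

**Theorem 3.** *Assume Eq (11). Let $B\subseteq S$ be a cube of side at least $2r$, possibly $S$ itself. If $\mu:S\to(0,2]$ equals $\rho_0$ outside $B$, and $v=\mu-\rho_0$, then*
$$H(\mu|\rho_0)+\langle v,\Phi*v\rangle\ge-C\theta|B|. \tag{13}$$
*Moreover,*
$$\rho_0\hat J(j)\ge-\tfrac12-C\theta^{1/2}\quad\text{for all }j\in\mathbb Z^d. \tag{14}$$

*Proof.* Theorem 2 and Eq (10) with $\mu=\bar\lambda$ give
$$D(P_{\rho_0}\|\pi)+H(\bar\lambda|\rho_0)\le C\theta^2|S|.$$
Also $H(\bar\lambda|\rho)\le\theta^4|S|$ by Eq (8). Hence Eq (5) gives $\|\sqrt\rho-\sqrt{\rho_0}\|_2\le C\theta|S|^{1/2}$, and so $\|\rho-\rho_0\|_1\le C\theta|S|$. Taking $g=\log(\mu/\rho_0)$ in Eq (5), we obtain
$$H(\mu|\rho)\ge H(\mu|\rho_0)-\int(\rho-\rho_0)(\mu/\rho_0-1)\ge H(\mu|\rho_0)-C\theta|S|.$$
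Now apply Eq (6) with $Y=2\log w_\rho$, $Q=P_\mu$ and $P=P_\rho$. Together with Eq (10), this gives
$$\theta^4|S|\ge H(\mu|\rho)-2D(P_\mu\|\pi)\ge-H(\mu|\rho_0)-\langle v,\Phi*v\rangle-C\theta|S|.$$
This proves Eq (13) for $B=S$.

For a smaller cube, place at least $3^{-d}|S|/|B|$ translates of $B$ at mutual distance at least $r$. A single copy suffices if the side of $B$ exceeds $L-r$. Put a copy of $v$ on each translate. Both terms on the left of Eq (13) add over the copies, so the general case follows from the case $B=S$.

For Eq (14) we may assume $j\ne0$. Take $v=t\rho_0\cos(2\pi j\cdot\xi/L)$ with $t=\theta^{1/4}/2$. Then
$$H(\mu|\rho_0)\le\rho_0|S|(t^2/4+Ct^4),\qquad\langle v,\Phi*v\rangle=t^2\rho_0^2\hat\Phi(j)|S|/2 .$$
Eq (13) gives $\rho_0\hat\Phi(j)\ge-\frac12-C\theta^{1/2}$. Finally, $|\hat\Phi-\hat J|\le C/\Delta$ by Eq (12). ∎

## 4 The spectral gap of the birth-death process

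If $\lambda_\xi$ were always equal to $\rho_0$, then Eqs (3) and (14) would give the desired gap. However, $\lambda_\xi$ can be much larger than $\rho_0$, and a slowly relaxing function could be concentrated on the rare patterns where this happens. We exclude this in Section 4.1, prove the gap bound in Section 4.2, and apply it in Section 4.3.

### 4.1 Control of the conditional intensity

The doubled functional in Eq (13) appears in the drift of $\int I(\rho_0|\lambda_\xi)\,d\xi$. We use a localized version of this integral as a Lyapunov function.

**Theorem 4.** *Assume Eq (11). For every $\xi\in S$ and every bounded function $G$ of the pattern,*
$$E\big[\lambda_\xi(\lambda_\xi-\rho_0)^2G^2\big]\le C\theta\Big(E[\lambda_\xi G^2]+E\int\lambda_\xi\lambda_\eta\,\nu(\xi-\eta)(\nabla_\eta G)^2d\eta\Big).$$

*Proof.* By translation invariance, it suffices to treat the origin. Define
$$u_\xi=\log\frac{\lambda_\xi}{\rho_0}=\rho_0\int\Phi-\sum_{\eta\in x}\Phi(\xi-\eta),\qquad v_\xi=\lambda_\xi-\rho_0,\qquad\psi_\xi=\rho_0(e^{u_\xi}-1-u_\xi).$$
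As a function of $u\le-\log\rho_0$, $\psi$ has first derivative $v\in[-1,1]$ and second derivative $\lambda\in(0,1]$. It satisfies
$$v^2\le2\psi,\qquad|u|\le C(1+\psi),\qquad uv=\psi+I(\lambda|\rho_0).$$

We have $\mathcal Lu_\xi=-u_\xi-(\Phi*v)_\xi$. By Eq (12),
$$\int\Phi^2+\sum_{\eta\in x}\Phi(\xi-\eta)^2\le C(1+\psi_\xi)/\Delta .$$
Taylor's formula therefore gives
$$\mathcal L\psi_\xi\le-\psi_\xi-I(\lambda_\xi|\rho_0)-v_\xi(\Phi*v)_\xi+C(1+\psi_\xi)/\Delta. \tag{15}$$

Let $\alpha=1/(32b)$. Let $\omega$ be the probability density on $S$ proportional to $\exp(-\alpha\max\{|\xi|/r,1\})$, and put $V=\int\omega(\xi)\psi_\xi\,d\xi$. The values of $\omega$ at two points within distance $r$ have ratio at most $e^\alpha$. Together with Eq (12), this gives
$$\omega\le1/\Delta,\qquad\Phi\le C\omega,\qquad c\,\omega\le\omega*\Phi\le C\omega. \tag{16}$$

Every nonempty set $\{\omega>t\}$ is a cube of side at least $2r$. Apply Eq (13) with $\mu=\lambda$ on this cube and $\mu=\rho_0$ elsewhere, and integrate over $t$. We obtain
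$$\int\omega\,I(\lambda|\rho_0)+\iint\min\{\omega(\xi),\omega(\eta)\}\,v_\xi\Phi(\xi-\eta)v_\eta\,d\xi\,d\eta\ge-C\theta .$$
Replacing the minimum by $\omega(\xi)$ changes the left side by at most
$$\alpha\iint\omega(\xi)\Phi(\xi-\eta)\frac{v_\xi^2+v_\eta^2}2\,d\xi\,d\eta\le8b\alpha V=\frac V4 .$$
Integrating Eq (15) against $\omega$ thus yields
$$\mathcal LV\le-\tfrac34V+C\theta+C(1+V)/\Delta .$$

By the Cauchy-Schwarz inequality and Eq (16), there is a constant $C_1\ge1$ such that
$$|v_o(\Phi*v)_o|\le v_o^2/8+2(\Phi*v)_o^2\le\psi_o/4+C_1V .$$
Let $F=\psi_o+8C_1V$. Combining the last two displays with Eq (15) at $\xi=o$ gives
$$\mathcal LF\le-\tfrac58F+C\theta+C(1+F)/\Delta .$$
Eq (16) also gives
$$|\nabla_\eta F|\le C\omega(\eta)\le\frac C\Delta,\qquad\sum_{\eta\in x}\omega(\eta)\le C\int\omega(\xi)\Big(\rho_0\int\Phi-u_\xi\Big)d\xi\le C(1+F). \tag{17}$$

Let $\mathcal L^o$ and $\mathcal E^o$ be the generator and the Dirichlet form of the birth-death process for $\pi^o$. Then $|\mathcal L^oF-\mathcal LF|\le\int J(\eta)|\nabla_\eta F|\,d\eta\le C/\Delta$. For small $\theta_0$, Eq (12) therefore gives
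$$\mathcal L^oF\le-F/2+C\theta .$$
The function $F$ grows at most linearly in $n(x)$, so the GNZ formula applies and yields
$$E^o\big[G^2(F/2-C\theta)\big]\le E^o\big[G^2(-\mathcal L^oF)\big]=E^o\int\nu(\eta)\lambda_\eta\,\nabla_\eta(G^2)\,\nabla_\eta F\,d\eta .$$
By the first part of Eq (17),
$$|\nabla_\eta(G^2)\nabla_\eta F|\le\theta(\nabla_\eta G)^2+\frac{C\omega(\eta)}{\theta\Delta}\big(G(x)^2+G(x\cup\eta)^2\big).$$
We apply the GNZ formula to the last term, and use Eq (12) and the second part of Eq (17). This gives
$$E^o\big[G^2(F/2-C\theta)\big]\le\theta\,\mathcal E^o(G)+C\theta^3E^o\big[G^2(1+F)\big].$$
For small $\theta_0$, it follows that $E^o[FG^2]\le C\theta\,(E^oG^2+\mathcal E^o(G))$. Since $v_o^2\le2F$, multiplying by $\bar\lambda$ proves the theorem. ∎

### 4.2 The lower bound on the gap

We now prove the main result.

**Theorem 5.** *Every process satisfying Eq (1) has*
$$\operatorname{gap}\ \ge\ \frac12-C\Big(\frac{\log N}m\Big)^{1/8}, \tag{18}$$
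*where $C$ depends only on $b$ and $d$.*

*Proof.* By Eq (4), we may assume $\int J\ge\frac12$. Then $N>1$ by Theorem 1. Let $\theta^4=2\log N/|S|$. Since $m\le|S|$, it suffices to show that $\operatorname{gap}\ge\frac12-C\theta^{1/2}$. This is trivial for $\theta>\theta_0$, so we may assume Eq (11).

For a bounded function $g$, put $G_\xi=\nabla_\xi g$ and
$$R=E\iint\lambda_\xi\lambda_\eta\,\nu(\xi-\eta)(\nabla_\eta G_\xi)^2d\xi\,d\eta .$$
Eq (3), Parseval's identity and Eq (14) give
$$E(\mathcal Lg)^2\ge\mathcal E(g)+R-\big(\tfrac12+C\theta^{1/2}\big)E\int\frac{\lambda_\xi}{\rho_0}\,\lambda_\xi G_\xi^2\,d\xi .$$
We have $\lambda_\xi/\rho_0\le1+C\theta^{1/2}+C\theta^{-1/2}(\lambda_\xi-\rho_0)^2$. Applying Theorem 4 to each $G_\xi$ and integrating over $\xi$, we obtain
$$E\int\frac{\lambda_\xi}{\rho_0}\,\lambda_\xi G_\xi^2\,d\xi\le(1+C\theta^{1/2})\mathcal E(g)+C\theta^{1/2}R .$$
Consequently,
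$$E(\mathcal Lg)^2\ge\big(\tfrac12-C\theta^{1/2}\big)\mathcal E(g)+(1-C\theta^{1/2})R .$$
The last term is nonnegative for small $\theta_0$, which completes the proof. ∎

For Strauss processes, no bound on the interaction strength is needed. The reason is the density-wave instability of Kirkwood and Monroe (1941).

**Theorem 6.** *For Strauss processes with $4r\le L$, any activity and any $\gamma\in[0,1]$, Eq (18) holds with $C$ depending only on $d$.*

*Proof.* The Fourier transform of the unit ball is negative at radii between the first two positive zeros of the Bessel function of order $d/2$. These zeros are at least $\pi$ apart, while the multiples of $2\pi r/L$ are at most $\pi/2$ apart. Hence there is a constant $c_d>0$ such that, when $0<\gamma<1$, some $j\neq0$ satisfies $\hat\Phi(j)\le-c_d\int\Phi$. Let $a_0=\max(1,4/c_d)$.

If $\int J\le a_0e^{a_0}$, then Eq (1) holds with $b$ depending only on $d$, and Theorem 5 applies. Otherwise we show that $D_0\ge(c_d/16)^2m$. By Eq (8), this makes Eq (18) trivial for a suitable $C$.

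Suppose first that $\gamma>0$, and let $a=\bar\lambda\int\Phi$. Jensen's inequality gives $\bar\lambda=E\lambda_o\ge e^{-a}$. Thus $ae^a\ge\int\Phi\ge\int J$, and so $a\ge a_0$. By Eq (2), $\bar\lambda|B(o,r)|\ge\bar\lambda\int J\ge\frac12$, so $\sup\Phi\le2a$. Theorem 2 now gives $D(P_{\bar\lambda}\|\pi)\le2a\sqrt{D_0m}$.

For $\mu=\bar\lambda(1+\cos(2\pi j\cdot\xi/L))$, Eqs (9) and (5) yield
$$0\le D(P_\mu\|\pi)\le2a\sqrt{D_0m}+\frac m2-\frac{c_dam}4 .$$
Since $a\ge4/c_d$, this gives $D_0\ge(c_d/16)^2m$.

As $\gamma\downarrow0$, the density $d\pi/dP_1$ converges boundedly to that of the hard-core process. So $m$ and $D_0=D(\pi\|P_1)-H(\bar\lambda|1)$ converge, and the inequality also holds for $\gamma=0$. ∎

### 4.3 Comparison of the time-variances

We measure time by the number of evaluations of the conditional intensity. An MH step uses one evaluation, and the weight of a proposal $x$ is computed from $n(x)$ of them. For constant $\rho$, the time-variances of the two methods are therefore $\sigma^2_{\rm MH}$ and $\rho|S|\sigma^2_{\rm IS}$.

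We consider the two kinds of statistic used by Kang and Kim: $K(x)=\lambda_o(x)$, and $K(x)=n(x\cap A)$ with $|A|>0$. For these, $\rho'|S|$ equals $E^on(X)$ and $1+E^on(X)$, respectively. The GNZ formula and stochastic domination give $e^{-b}(|S|-b)\le E^on(X)\le|S|$. Hence the following result covers their adaptive estimator when its truncation interval is sufficiently wide.

**Corollary 1.** *Let $K$ be one of these statistics, let $|S|\ge2b$, and let $\rho\in[e^{-b}/3,3]$ be constant. Then at least one of the following holds:*
$$\frac{\sigma^2_{\rm IS}}{(EK)^2}\ge c\,e^{cm},\qquad\text{or}\qquad\sigma^2_{\rm MH}\le\frac C{N(\rho)}\,\rho|S|\sigma^2_{\rm IS}.$$

Since $N(\rho)\ge1$, the second alternative bounds the speed-up over MH by a constant.

*Proof.* Let $k=J$ for the first statistic and $k=\mathbf 1_A$ for the second. Then $\nabla_\xi K$ equals $-k(\xi)\lambda_o$ or $k(\xi)$, respectively.

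The law $\pi_2=w_\rho^2P_\rho/N(\rho)$ is a pairwise process with conditional intensity $\lambda_\xi^2/\rho$. Let $E_2$ and $\delta_2$ refer to this law. Stochastic domination gives $E_2[\lambda_\xi^2\lambda_o]\ge e^{-3b/\rho}$. The GNZ formula and Eq (3) for $\pi_2$ then give
$$|E_2[K\,\delta_2k]|\ge c\int k^2,\qquad E_2(\delta_2k)^2\le C\int k^2 .$$
Since $E_2\,\delta_2k=0$, the Cauchy-Schwarz inequality yields
$$\sigma^2_{\rm IS}=N(\rho)\,E_2(K-EK)^2\ge c\,N(\rho)\int k^2. \tag{19}$$

Suppose that $\operatorname{gap}<\frac14$. Then $N\ge e^{cm}$ by Theorem 5, and $\int J\ge\frac12$ by Eq (4). For both statistics, $\int k^2\ge(\int k)^2/|S|\ge(EK)^2/(4|S|)$. As $|S|\le(1+b)m$, Eq (19) gives the first alternative.

Now suppose that $\operatorname{gap}\ge\frac14$. Let $\Lambda=1+|S|$, $n_0=\lceil10\Lambda\rceil$, and
$$\mathcal E'(g)=E\Big[\frac1{\Lambda+n(X)}\int\lambda_\xi(\nabla_\xi g)^2d\xi\Big]\le2\,\mathcal E_{\rm MH}(g).$$
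Let $\chi$ equal 1 on $[0,n_0]$, vanish on $[2n_0,\infty)$, and be linear in between. For $g$ with $Eg=0$, put $g_1=g\,\chi(n)$ and $g_2=g-g_1$. Then
$$\mathcal E(g_1)\le6n_0\mathcal E'(g)+2\Lambda n_0^{-2}Eg^2,\qquad\mathcal E'(g_2)\le2\mathcal E'(g)+2n_0^{-2}Eg^2 .$$
Since $g_2$ vanishes for $n\le n_0$, the GNZ formula gives
$$Eg_2^2=E\int\frac{\lambda_\xi\,g_2(X\cup\xi)^2}{n(X)+1}\,d\xi\le4\mathcal E'(g_2)+\tfrac15Eg_2^2 .$$
Therefore
$$Eg^2\le2\operatorname{Var}(g_1)+2Eg_2^2\le8\mathcal E(g_1)+10\mathcal E'(g_2)\le(48n_0+20)\mathcal E'(g)+0.36\,Eg^2 .$$

So the MH chain has spectral gap at least $c/|S|$. Since $\operatorname{Var}(K)\le4\mathcal E(K)\le4\int k^2$, we obtain $\sigma^2_{\rm MH}\le C|S|\int k^2$. With Eq (19), this gives the second alternative. ∎

## 5 Windows with a free boundary

The experiments of Kang and Kim use a square window without periodic boundary conditions. In this section, $S=[-L/2,L/2]^d$ with $L\ge4r$, the function $\nu$ is defined on $\mathbb R^d$, and $\int J$ is taken over $\mathbb R^d$. Eqs (2)–(4) remain valid, and so does Eq (8) for constant $\rho$. Here the edge effect gives a simpler obstruction to homogeneous proposals.

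We use the following consequence of the modified logarithmic Sobolev inequality of Wu (2000). If $\rho\le1$ and $|\nabla_\eta T|\le k(\eta)\le k_0$, then
$$\log E_{P_\rho}e^{t(T-E_{P_\rho}T)}\le\tfrac12e^{k_0}t^2\int k^2\qquad(|t|\le1). \tag{20}$$

**Theorem 7.** *In this setting, under Eq (1), either $\operatorname{gap}\ge\frac12$ or $N(\rho)\ge\exp(c\,m^{d/(d+1)})$ for every constant $\rho$.*

*Proof.* We may assume $\int J\ge\frac12$. The proof of Theorem 1, with cubes $B\subseteq S$, gives $D_0\ge c(L/r)^d$.

Let $P=P_{\bar\lambda}$ and $q(\xi)=\int_SJ(\xi-\eta)\,d\eta$, so that $E_P\lambda_\xi=e^{-\bar\lambda q(\xi)}$. At distance at least $r$ from the boundary, $q=\int J$. Within distance $r/(4b)$ of a fixed face, evenness and Eq (1) give $q\le\frac12\int J+\frac18\le\int J-\frac18$. So on one of these two sets, which we call $A$, the difference $\bar\lambda-E_P\lambda_\xi$ has constant sign and modulus at least $c$. In either case $|A|\ge crL^{d-1}$.

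The statistic $T=\delta\mathbf 1_A$ has $ET=0$ and $|E_PT|\ge c|A|$. It satisfies $|\nabla_\eta T|\le(\mathbf 1_A+J*\mathbf 1_A)(\eta)$. Eqs (6) and (20), with a small $t$ of the appropriate sign, give $D_0\ge c|A|$.

Combining the two lower bounds, $D_0^{d+1}\ge c(L/r)^d(rL^{d-1})^d=c|S|^d\ge c\,m^d$. ∎

With Theorem 7 in place of Theorem 5, the proof of Corollary 1 applies to these windows. The exponent $m$ in the first alternative becomes $m^{d/(d+1)}$.

## 6 Examples

We now drop the normalization $\beta=1$ and take $S=\mathbb R/\mathbb Z$ and $r=\frac12$. The examples extend to any dimension by ignoring the other coordinates. They are indexed by an integer $M\to\infty$, and the constants do not depend on $M$.

Given an even trigonometric polynomial $W\ge0$, let
$$\nu=e^{-W/M},\qquad\beta=M\exp\Big(\int W-\frac{W(0)}{2M}\Big). \tag{21}$$
Eq (1) holds with $b=\max\{1,e^{\int W}\sup W\}$, and $m$ is of order $M$.

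Let $y$ be the measure with mass $1/M$ at each point of $x$, and identify the function 1 with Lebesgue measure. The weight for the proposal $P_M$ is exactly
$$w_M=Z_M^{-1}e^{-M\mathcal Q(y)/2},\qquad\mathcal Q(y)=\langle y-1,W*(y-1)\rangle .$$
Jensen's inequality gives $Z_M\ge e^{-W(0)/2}$.

Under $P_M$, the measure $y$ satisfies a large deviation principle in the weak topology, with speed $M$ and good rate function $H(\mu):=H(\mu|1)$ (Léonard 2000). The rate is infinite for measures without a density. The functional $\mathcal Q$ is continuous, and $-\mathcal Q(y)\le2y(S)\int W$. So the moment condition of Varadhan's lemma holds (Dembo and Zeitouni 1998, Section 4.3). We need the following standard Laplace estimate.

**Theorem 8.** *Let $p>1$ and $0<\vartheta<1$. If $-\frac p2\mathcal Q(\mu)\le\vartheta H(\mu)$ for every integrable $\mu\ge0$, then $\sup_ME_{P_M}w_M^p<\infty$.*

*Proof.* Let $Y$ be the vector of coefficients of $y-1$ in the real orthonormal Fourier basis, up to the degree of $W$. Then $\mathcal Q(y)$ is a quadratic form in $Y$. Expanding the hypothesis at $\mu=1$ gives $-p\mathcal Q(y)\le\vartheta\|Y\|^2$.

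Fix $\vartheta'\in(\vartheta,1)$. Each unit projection of $Y$ is a centered Poisson integral with variance $1/M$ and jumps $O(1/M)$. Bernstein's inequality and a finite net of the sphere give $t_0>0$ such that $P_M(\|Y\|\ge t)\le Ce^{-\vartheta'Mt^2/2}$ for $0\le t\le t_0$. Hence $\{\|Y\|<t_0\}$ contributes a bounded amount to $E_{P_M}e^{-Mp\mathcal Q/2}$.

On the closed set $\{\|Y\|\ge t_0\}$, we have $H+p\mathcal Q/2\ge(1-\vartheta)H\ge c$. Its contribution tends to zero by Varadhan's lemma. ∎

### 6.1 Optimality of the constant one half

A single cosine in the potential is enough to approach the bound of Theorem 5.

**Theorem 9.** *For $0<\tau<1$, let $W(\xi)=\tau(6-\cos2\pi\xi)$ in Eq (21). Then Eq (1) holds with $b=7e^6$, $N$ is bounded in $M$, and $\limsup_M\operatorname{gap}\le1-\tau/2$.*

*Proof.* For $\mu\ge0$, write $s=\int\mu$ and $|\int e^{2\pi i\xi}\mu(\xi)\,d\xi|=sz$, with $z\in[0,1]$. Then $\mathcal Q(\mu)=\tau(6(s-1)^2-s^2z^2)$. We have
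$$\int e^{2z\cos2\pi\xi}d\xi=\sum_{j\ge0}\frac{z^{2j}}{(j!)^2}\le e^{z^2}-\frac{z^4}4 .$$
Applying Eq (6) to the density $\mu/s$ and a translate of $2z\cos2\pi\xi$ gives $H(\mu)\ge s(z^2+z^4/(4e))$. Thus
$$s^2z^2-H(\mu)\le s\big[(s-1)z^2-z^4/(4e)\big]\le6(s-1)^2 .$$
Indeed, the middle expression is at most $es(s-1)^2$ for $s\le2$, and at most $s(s-1)$ for $s\ge2$. So $-\mathcal Q\le\tau H$, and $N(M)$ is bounded by Theorem 8.

It follows that $y\to1$ in probability under $\pi$, as it does under $P_M$. The functions $\lambda_\xi/M$ are bounded, and hence converge to 1 uniformly in $\xi$, in every $L^p(\pi)$ with $p<\infty$. Also $MJ\to W$ uniformly.

For $g(x)=\sum_{\xi\in x}\cos2\pi\xi$, we get $\mathcal E(g)/M\to\frac12$, and Eq (3) gives $E(\mathcal Lg)^2/M\to\frac12-\frac\tau4$. The Cauchy-Schwarz inequality gives $\operatorname{gap}\le E(\mathcal Lg)^2/\mathcal E(g)$, which proves the claim. ∎

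Letting $\tau\uparrow1$ shows that $\frac12$ cannot be increased in Eq (18).

For these processes, Theorem 5 gives $\liminf_M\operatorname{gap}\ge\frac12$. The condition of Kondratiev *et al.* (2013) requires $\beta\sup(-\hat J)<1$. Here this quantity tends to $\tau e^{6\tau}/2$, which exceeds 200 for $\tau$ near 1. It can be made arbitrarily large by increasing the constant 6.

### 6.2 Optimality of the second moment

The next construction imitates the metastability of the mean-field Potts model (Cuff *et al.* 2012).

**Theorem 10.** *For every $p\in(1,2)$, there is a $W$ such that the processes in Eq (21) satisfy $\sup_ME_{P_M}w_M^p<\infty$, while $\operatorname{gap}\le e^{-cM}$ for large $M$.*

*Proof.* Choose $\epsilon\in(0,1)$ with $\frac p2(1+\epsilon)^2<1$. For a large integer $q$, let
$$k(\xi)=\Big(\frac{\sin\pi q\xi}{q\sin\pi\xi}\Big)^2,\qquad\ell=\log q,\qquad\Gamma=\ell(1+6/\epsilon)^2,\qquad W=(1+\epsilon)(\Gamma-\ell k).$$
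The normalized Fejér kernel $k$ is a positive definite trigonometric polynomial, with $0\le k\le k(0)=1$ and $\int k=1/q$. Write $s=\int\mu$, $v=\mu-1$, $H=H(\mu)$ and $T(\mu)=\langle\mu,k*\mu\rangle$. Then
$$\langle v,k*v\rangle=T(\mu)-(2s-1)/q .$$

By Theorem 8, the moment bound follows from
$$\ell\langle v,k*v\rangle\le(1+\epsilon)H+\Gamma(s-1)^2. \tag{22}$$
We verify this in three cases.

* If $|s-1|\ge\epsilon/3$, the left side is at most $\ell(s+1)^2\le\Gamma(s-1)^2$.
* If $|s-1|<\epsilon/3$ and $H\ge3/\epsilon$, Eq (5) gives $\ell\,k*\mu\le H+\int(e^{\ell k}-1)\le H+1$. The left side is then at most $s(H+1)\le(1+\epsilon)H$.
* If $H<3/\epsilon$, split $v=v_1+v_2$ with $v_2=v\mathbf 1\{\mu>\sqrt q\}$. For $\ell\ge4$, we have $\|v_1\|_2^2\le4\sqrt q\,H$ and $\|v_2\|_1\le4H/\ell$. For large $q$, positive definiteness gives
$$\ell\langle v,k*v\rangle\le\frac{2\ell}q\|v_1\|_2^2+2\ell\|v_2\|_1^2\le\Big(\frac{8\ell}{\sqrt q}+\frac{96}{\epsilon\ell}\Big)H\le H .$$

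We next exhibit a bottleneck. The functional $\mathcal F=H+\mathcal Q/2$ is nonnegative by Eq (22), and it vanishes at $\mu=1$. By Varadhan's lemma, it is the rate function of $y$ under $\pi$.

Let $\mu_0$ be the uniform probability density on an arc of length $1/(q\ell)$. As $q\to\infty$, we have $T(\mu_0)\to1$ and $H(\mu_0)=\ell+\log\ell$. Hence
$$\mathcal F(\mu_0)/\ell\to(1-\epsilon)/2 .$$

Now let $T(\mu)=t\le1$. If $s\ge2$, then $\mathcal F(\mu)\ge(\Gamma-\ell)/2\ge\ell$. If $s\le2$, let $s_1$ be the mass of $\mu$ on $\{\mu>q/\ell\}$. The convolution of $k$ with the rest of $\mu$ is at most $1/\ell$, so $t\le s_1^2+4/\ell$. Also $H\ge s_1(\ell-\log\ell-1)$. In both cases, uniformly in $\mu$ as $q\to\infty$,
$$\mathcal F(\mu)/\ell\ge\sqrt t-\tfrac{1+\epsilon}2\,t-o(1).$$

At $t=(1+\epsilon)^{-2}$, the right side tends to $1/(2+2\epsilon)$, which exceeds $(1-\epsilon)/2$. We can therefore fix $q$ and $t_1,t_2$ such that
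$$T(1)<t_1<t_2<T(\mu_0),\qquad\inf\{\mathcal F(\mu):t_1\le T(\mu)\le t_2\}>\mathcal F(\mu_0).$$

Let $g=\mathbf 1\{T(y)>t_2\}$. Adding a point increases $\sqrt{T(y)}$ by an amount in $[0,1/M]$. So for large $M$,
$$\mathcal E(g)\le\beta\,\pi(t_1\le T(y)\le t_2).$$
The large deviation lower bound gives $\operatorname{Var}(g)\ge e^{-M(\mathcal F(\mu_0)+o(1))}$. The upper bound then gives $\mathcal E(g)/\operatorname{Var}(g)\le e^{-cM}$. ∎

### 6.3 General locally stable processes and perfect sampling

Among general locally stable processes, the gain over MH can be exponential. The following example has interactions of order three and is not repulsive.

**Theorem 11.** *For even $M$, let $d\pi/dP_M\propto\exp(-24\,n(n-M)^2/M^2)$, where $n=n(x)$. The conditional intensity is at most $e^8M$, and the weight is at most $e^{48}$. For $K=\mathbf 1\{n\le M/2\}$ and large $M$,*
$$\sigma^2_{\rm IS}\le C,\qquad\sigma^2_{\rm MH}\ge c\,e^M,\qquad\operatorname{gap}\le e^{-M}.$$

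*Proof.* The function $t(t-M)^2/M^2$ has derivative at least $-\frac13$, which bounds the conditional intensity. Its mean at $t=n(X)$ under $P_M$ is $1+1/M$. So the normalizing constant lies in $[e^{-48},1]$, which bounds the weight and $\sigma^2_{\rm IS}$.

It follows that $\pi(n=0)\ge e^{-M}$, $\pi(n>M/2)\to1$ and $\pi(n=M/2)\le Ce^{-3M}$. Hence
$$\operatorname{Var}(K)\ge ce^{-M},\qquad\mathcal E(K)\le CMe^{-3M},\qquad\mathcal E_{\rm MH}(K)\le Ce^{-3M}.$$
This bounds the gap. The spectral theorem and the Cauchy-Schwarz inequality give $\sigma^2_{\rm MH}\ge2\operatorname{Var}(K)^2/\mathcal E_{\rm MH}(K)-\operatorname{Var}(K)$, which completes the proof. ∎

The gain over dominated CFTP can be exponential even for Strauss processes. Exponential running times at large activity are discussed by Huber (2020). We show that they can occur while the importance weights stay bounded.

**Theorem 12.** *Take $W\equiv4$ in Eq (21). This is the Strauss process with $\gamma=e^{-4/M}$ in which all pairs interact. Then $w_M\le e^2$. However, the upper and lower processes of dominated CFTP, started at time $-t$, coalesce by time 0 with probability at most $C(1+t)e^{-cM}$.*

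*Proof.* Since $\mathcal Q\ge0$ and $Z_M\ge e^{-2}$, we have $w_M\le e^2$.

Let $n_+$ and $n_-$ be the sizes of the upper and lower processes. Initially $n_+$ is Poisson with mean $\beta=Me^{4-2/M}$, and $n_-=0$. The birth rate of $n_\pm$ is $\beta\gamma^{n_\mp}$, and its death rate is $n_\pm$. Except with probability $Ce^{-cM}$, we start with $n_+>3M$.

Coalescence then requires leaving the region $\{n_+\ge2M,\ n_-\le M/4\}$. In this region, for large $M$, the birth rate of $n_+$ is at least $18M$ and that of $n_-$ is at most $M/48$. To leave it, $n_+$ must cross $[2M,3M]$ downwards, or $n_-$ must cross $[M/8,M/4]$ upwards. During either crossing, the odds against a step in the required direction are at least six to one.

By the gambler's ruin estimate, each attempted crossing succeeds with conditional probability at most $Ce^{-cM}$. Every attempt starts at a jump of the dominating process, so the expected number of attempts is at most $4\beta t$. A union bound completes the proof. ∎

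## 7 Conclusion

For stationary repulsive pairwise processes of bounded interaction strength, we showed that Poisson importance sampling has an exponentially large second moment whenever the relaxation time of the birth-death process exceeds two by a fixed amount. For Strauss processes with $4r\le L$, no bound on the strength is needed. The result holds for every Poisson proposal, so neither a better choice of intensity nor an inhomogeneous intensity avoids it. For the statistics considered by Kang and Kim, a subexponential relative variance limits the speed-up over MH to a constant. The number two and the order of the moment are optimal. Exponential gains remain possible over dominated CFTP, and over MH for general locally stable processes.

We have not optimized the constants, so the results do not predict the speed-up at a particular small value of $m$. The best exponent in the error term of Eq (18) remains open. So does the question of whether Eq (1) can be weakened to a bound on $\beta\int J$.
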